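# The modularity of a random network with any degree sequence, up to a constant factor

Claude

*Autonomous unpublished manuscript*

## Abstract

The modularity of a network is judged against that of a randomized network with the same degrees. Replica calculations predict that this reference value is proportional to $\langle\sqrt k\rangle/\langle k\rangle$. We determine its order for the uniformly random simple graph with any graphical degree sequence on $N$ nodes, and for any number $q\ge2$ of communities. With probability at least $1-3e^{-\sqrt N}$, the maximum modularity $Q_q$ satisfies $Q_q+1/\langle k\rangle\asymp\Phi+\Delta$, with absolute constants. The term $1/\langle k\rangle$ can be dropped if no node is isolated and $\langle k^2\rangle/\langle k\rangle\le N/5$. Both $\Phi$ and $\Delta$ are explicit in the parameters of the maximum-entropy ensemble. The fluctuation term $\Phi$ is the replica expression with each degree under the square root replaced by one plus its variance in that ensemble. The structural term $\Delta$ is absent from the replica calculation. When it dominates, separating the nodes of intermediate degree from all the others gives a constant fraction of the optimum.

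## I. Introduction

Many networks divide into communities, and the strength of such a division is commonly measured by the modularity of Newman and Girvan [1]. Guimerà *et al.* [2] observed that random networks also have positive modularity. An observed value must therefore be compared with a reference, usually that of a random simple graph with the same degrees.

Reichardt and Bornholdt [3] calculated a reference value for two communities by the replica method. Lee, Hwang, Yeo, Kim and Kahng [4] extended the calculation to $q$ communities through the $q$-state Potts model. For an arbitrary degree distribution with large mean, they predicted a value proportional to $\langle\sqrt k\rangle/\langle k\rangle$.

Rigorous results cover special ensembles (see the survey [5]). McDiarmid and Skerman [6] established the order $\langle k\rangle^{-1/2}$ for Erdős–Rényi graphs and, using Ref. [7], for random regular graphs. Lichev and Mitsche [8] studied bounded degree sequences. Agdur, Kamčev and Skerman [9] proved lower bounds for all graphs whose degrees are not too heavy-tailed, with matching upper bounds for a class of Chung–Lu graphs.

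An arbitrary degree sequence presents two difficulties. First, the exclusion of multiple edges correlates the degrees of neighbors [10], so the null term in the modularity is no longer the connection probability [11]. Second, the known approximations of the uniform ensemble by independent edges are too coarse. They concern dense sequences [12,13], or give a cut-norm error $o(L)$, where $L$ is the number of edges, when the mean degree grows fast enough [14]. For broad degree distributions, even an error $O(\sqrt{NL})$ can be much larger than the quantity to be estimated.

Here we determine the order of the reference modularity for every degree sequence. Let $\mathbf k=(k_1,\dots,k_N)$ be the degree sequence of some simple graph, with $2L=\sum_ik_i>0$. Let $A$ be the adjacency matrix of a uniformly random simple graph with these degrees. Its maximum modularity with at most $q$ communities is

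$$Q_q=\max_{\sigma\in\{1,\dots,q\}^N}\frac1{2L}\sum_{i,j}\Big(A_{ij}-\frac{k_ik_j}{2L}\Big)\delta(\sigma_i,\sigma_j).$$

Taking $q=N$ gives the unrestricted modularity.

Let $\mathcal P(\mathbf k)$ be the set of symmetric matrices with entries in $[0,1]$, zero diagonal and row sums $k_i$. The *maximum-entropy matrix* $P=(p_{ij})$ is the element of $\mathcal P(\mathbf k)$ that maximizes

$$S(P)=-\sum_{i<j}\big[p_{ij}\ln p_{ij}+(1-p_{ij})\ln(1-p_{ij})\big].$$

Off the diagonal, $P$ has the form

$$\hat p_{ij}=\frac{x_ix_j}{1+x_ix_j},\qquad x_i=\tan\theta_i,\quad 0<\theta_i<\frac\pi2,\tag{1}$$

or is a limit of such matrices (Sec. II B). Fix any *fugacities* $x_i$ with $|\hat p_{ij}-p_{ij}|\le1/(4N)$ for all $i\ne j$. Put $v_{ij}=p_{ij}(1-p_{ij})$ and $v_i=\sum_jv_{ij}$, and define

$$\Phi=\frac{\langle\sqrt{1+v}\rangle}{\langle k\rangle},\qquad \Delta=\frac1{2L}\min_{a,b\in[0,\pi/2]}\sum_{i,j}\hat p_{ij}\,|h_ih_j|,\tag{2}$$

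where $h_i=\tan(\theta_i-a)\tan(\theta_i-b)$. Angular brackets denote averages over nodes. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$.

**Theorem.** *For every graphical sequence $\mathbf k$ with $L>0$, the following hold simultaneously for all $q\ge2$, with probability at least $1-3e^{-\sqrt N}$.*

*(i) We have*
$$Q_q+\frac1{\langle k\rangle}\asymp\Phi+\Delta .\tag{3}$$

*(ii) If no degree is zero and $\langle k^2\rangle/\langle k\rangle\le N/5$, then $Q_q\asymp\Phi+\Delta$.*

*(iii) With $\varepsilon=C(\Phi+\Delta^{3/4}\langle k\rangle^{-1/4})$,*
$$\tfrac12\Delta-\varepsilon\le Q_q\le2\Delta+\varepsilon .$$
*The lower bound is achieved by a nonrandom bipartition, one part of which is an interval in the ordering of the nodes by fugacity.*

The term $1/\langle k\rangle$ in Eq. (3) cannot be omitted in general, since stars and complete graphs have modularity zero. Because $\Phi\ge1/\langle k\rangle$, the error in (iii) is $o(\Delta)$ whenever $\Phi=o(\Delta)$.

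In Sec. II we relate the modularity to the Potts model and bound $A-P$ in the cut norm, one scale of degrees at a time. In Sec. III we estimate the two contributions to the ground state energy and prove the theorem. Section IV gives formulas in terms of the degrees alone. Two lemmas are proved in the appendices.

## II. The $q$-state Potts model with prescribed degrees

### A. Hamiltonian

The Hamiltonian of Ref. [4], at resolution parameter one, is

$$\mathcal H=-\frac1{\langle k\rangle}\sum_{i<j}\Big(A_{ij}-\frac{k_ik_j}{2L}\Big)\delta(\sigma_i,\sigma_j).$$

Its ground state energy satisfies $-2E_g/N=Q_q+\kappa/(2L)$, where $\kappa=\langle k^2\rangle/\langle k\rangle<N$. The theorem therefore applies to $-2E_g/N$ as well.

We work with the unnormalized quantities

$$R=2L\Phi=\sum_i\sqrt{1+v_i}\ \ge N,\qquad D=2L\Delta .$$

For $M\in\mathcal P(\mathbf k)$, put $B_M=M-\mathbf k\mathbf k^T/(2L)$ and

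$$X_q(M)=\max_\sigma\sum_{i,j}(B_M)_{ij}\,\delta(\sigma_i,\sigma_j).$$

Then $Q_q=X_q(A)/(2L)$. The rows of $B_M$ sum to zero, so $X_q(M)\ge0$. We use the norms

$$\|M\|_1=\sum_{i,j}|M_{ij}|,\qquad \|M\|_\square=\max_{u,w\in[-1,1]^N}u^TMw\le\|M\|_1 .$$

If $\epsilon_1,\dots,\epsilon_q$ are independent fair signs, then $\delta(\sigma_i,\sigma_j)=\mathbb E\,\epsilon_{\sigma_i}\epsilon_{\sigma_j}$. Hence

$$|X_q(A)-X_q(P)|\le\|A-P\|_\square,\tag{4}$$

and the same bound holds for the score of each fixed partition.

Given $u\in[-1,1]^N$, round its entries independently to signs with means $u_i$. In expectation, this changes only the diagonal terms of $u^TB_Mu$. Since $\delta(\sigma_i,\sigma_j)=(1+\sigma_i\sigma_j)/2$ for signs, some rounding shows that

$$X_q(M)\ge X_2(M)\ge\tfrac12\big(u^TB_Mu-\kappa\big).\tag{5}$$

### B. Maximum-entropy ensemble

This subsection applies to any graphical sequence on $n$ nodes, with zero degrees allowed. We will use it for induced subgraphs.

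The entropy has infinite slope at $0$ and $1$. Thus, if $p_{ij}\in\{0,1\}$, this entry is constant on $\mathcal P(\mathbf k)$. Stationarity in the remaining entries gives

$$-\sum_{i<j}\big[M_{ij}\ln p_{ij}+(1-M_{ij})\ln(1-p_{ij})\big]=S(P)\quad\text{for all }M\in\mathcal P(\mathbf k).\tag{6}$$

Let $\nu$ be the ensemble with independent edges of probabilities $p_{ij}$. By Eq. (6), every graph with degrees $\mathbf k$ has $\nu$-probability $e^{-S(P)}$. There are therefore at most $e^{S(P)}$ such graphs, and the uniform ensemble is $\mu=\nu(\,\cdot\mid\deg=\mathbf k)$. These facts are standard [13].

Call a zero-diagonal matrix *logistic* if its off-diagonal entries have the form (1). The matrix $P$ is a limit of logistic matrices. Indeed, the polytope for the row sums $(1-t)k_i+t(n-1)/2$ contains the matrix with off-diagonal entries $(1-t)p_{ij}+t/2\in(0,1)$. Its entropy maximizer is therefore logistic, by Lagrange multipliers. Every limit point of these maximizers as $t\to0$ lies in $\mathcal P(\mathbf k)$ and has entropy at least $S(P)$, so it equals $P$.

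Put $R(P)=\sum_i\sqrt{1+v_i}$ and $\Gamma=\prod_i\sqrt{1+v_i}$. Since $\ln y\le\sqrt y$,

$$\ln\Gamma\le\sqrt{nR(P)},\qquad n\le\sqrt{nR(P)}\le R(P).\tag{7}$$

The following lemma is proved in Appendices A and B.

**Lemma 1.** *For every graphical sequence on $n$ nodes:*

*(a) $\nu(\deg=\mathbf k)\ge C^{-n}/\Gamma$. In particular, $\mu\le C^n\Gamma\,\nu$.*

*(b) The pairs of nodes can be divided into two classes so that $\mu(\mathcal A)\le C^n\nu(\mathcal A)$ for every event $\mathcal A$ that depends only on the pairs in one class.*

*(c) For any set $U$ of nodes, let $\nu_U$ be the law under $\nu$ of the degree vector of the subgraph induced on $U$. Then $\sum_{\mathbf a}\nu_U(\mathbf a)^{1/2}\le C^n\Gamma^{1/2}$.*

### C. Decomposition of the connection probability

Let $\hat P$ be the matrix (1), including its diagonal. Then

$$\hat p_{ij}=\frac{\sin\theta_i\sin\theta_j}{\cos(\theta_i-\theta_j)},\qquad\|\hat P-P\|_1\le2N.\tag{8}$$

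For $a,b\in[0,\pi/2]$, put $\zeta_i=\theta_i-(a+b)/2$ and

$$f_i=\frac{\sin\theta_i\cos\zeta_i}{\cos(\theta_i-a)\cos(\theta_i-b)}>0,\qquad g_i=\frac{\sin\theta_i\sin\zeta_i}{\cos(\theta_i-a)\cos(\theta_i-b)} .$$

The product formulas for sines and cosines give $2\cos(\theta_i-a)\cos(\theta_i-b)=\cos(b-a)+\cos2\zeta_i$ and

$$h_i=\frac{\cos(b-a)-\cos2\zeta_i}{\cos(b-a)+\cos2\zeta_i}.$$

Substitute this in $1-h_ih_j$ and use $\cos2\zeta_i+\cos2\zeta_j=2\cos(\zeta_i+\zeta_j)\cos(\theta_i-\theta_j)$. The result is

$$\hat p_{ij}=\cos(b-a)\,(f_if_j-g_ig_j)+\hat p_{ij}h_ih_j .\tag{9}$$

Thus $D$ is the least $\ell_1$ error in a family of rank-two approximations of $\hat P$. The choice of this family, and of the sign vector in Sec. III A, follows the idea of Micchelli and Pinkus [15] for totally positive kernels.

The variances also have a low-rank approximation. Let

$$\omega(p)=\frac{2p}{1+p}-p=\frac{p(1-p)}{1+p},$$

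which is 1-Lipschitz on $[0,1]$. Let $D_4(M)$ be the $\ell_1$ distance from the matrix $(\omega(M_{ij}))$ to the matrices of rank at most four. The function $D_4$ is 1-Lipschitz in $\ell_1$ and does not increase on passing to a submatrix.

The matrix $2\hat p_{ij}/(1+\hat p_{ij})$ has the form (1) with fugacities $\sqrt2\,x_i$. Multiplying $x_i$, $\tan a$ and $\tan b$ by $\sqrt2$ multiplies each of $|h_i|$ and $\hat p_{ij}$ by at most two. Applying Eq. (9) to both sets of fugacities gives

$$D_4(P)\le9D+2N.\tag{10}$$

This quantity controls the response of $P$ to a change of degrees. The next lemma is proved in Appendix C.

**Lemma 2.** *Let $P$ and $P'$ be limits of logistic matrices on the same nodes. Put $d=P'-P$ and*
$$K=\sum_{i\ne j}\frac{d_{ij}^2}{p_{ij}(1-p_{ij})+|d_{ij}|},$$
*with $0/0=0$. Then*
$$\|d\|_1\le C\Big(\|d\,\mathbf 1\|_1+\sqrt{K\,D_4(P)}+K\Big).$$

The relative entropy of Bernoulli variables with means $p'$ and $p$ satisfies

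$$\int_p^{p'}\frac{p'-t}{t(1-t)}\,dt\ge\frac{(p'-p)^2}{2\,[\,p(1-p)+|p'-p|\,]}.$$

Hence $K\le4\,\mathrm{KL}(P'\|P)$, where $\mathrm{KL}$ is the relative entropy summed over unordered pairs.

### D. Deviation from the maximum-entropy matrix

**Proposition 3.** *With probability at least $1-2e^{-\sqrt N}$,*
$$\|A-P\|_\square\le C\big(R+N^{1/4}D^{3/4}\big).\tag{11}$$

*Proof.* We repeatedly remove the half of the nodes with the smallest variances and recompute the maximum-entropy matrix of what remains.

*One step.* Consider any graphical sequence on $n$ nodes and a fixed set $U$ of nodes. Let $P'$ be the maximum-entropy matrix for the degrees of the subgraph induced on $U$. Let $P_U$ be the restriction of $P$ to $U\times U$, and let $(A-P)^{\rm out}$ be $A-P$ with the block $U\times U$ set to zero. We claim that, with $\mu$-probability at least $1-e^{-n}$,

$$\|(A-P)^{\rm out}\|_\square\le C\Big[\Big(n\sum_{i\notin U}v_i\Big)^{1/2}+n\Big],\qquad \mathrm{KL}(P'\|P_U)\le C\sqrt{nR(P)} .\tag{12}$$

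For the first bound, restrict $(A-P)^{\rm out}$ to one of the classes in Lemma 1(b). Under $\nu$, its bilinear form at two fixed sign vectors is a sum of independent centered terms bounded by $2$. Their total variance is at most $4\sum_{i\notin U}v_i$. By Bernstein's inequality, the form exceeds $\Lambda$ times the bracket in Eq. (12) with probability at most $e^{-\Lambda n/10}$, for $\Lambda\ge1$. A large constant $\Lambda$ absorbs the $4^n$ choices of sign vectors and the factor $C^n$ of Lemma 1(b). Adding the two classes gives the bound.

For the second bound, let $\mathbf k'$ be a possible degree vector of the induced subgraph. Replacing that subgraph by $P'$, or by any graph with degrees $\mathbf k'$, gives an element of $\mathcal P(\mathbf k)$. By Eq. (6), each graph on $U$ with degrees $\mathbf k'$ therefore has $\nu$-probability $\exp[-S(P')-\mathrm{KL}(P'\|P_U)]$. There are at most $e^{S(P')}$ of them, so $\nu_U(\mathbf k')\le e^{-\mathrm{KL}(P'\|P_U)}$. Parts (a) and (c) of Lemma 1 now give

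$$\mu(\mathrm{KL}>t)\le C^n\Gamma\,e^{-t/2}\sum_{\mathbf k'}\nu_U(\mathbf k')^{1/2}\le C^n\Gamma^{3/2}e^{-t/2}.$$

Together with Eq. (7), this proves the claim.

Since $A$ and $P$ have equal row sums, we also have

$$\|(P'-P_U)\mathbf 1\|_1\le\|(A-P)^{\rm out}\|_\square.\tag{13}$$

*Iteration.* Number the original nodes so that $v_1\ge\dots\ge v_N$. Put $n_0=N$, $n_{s+1}=\lfloor n_s/2\rfloor$ and $U_s=\{1,\dots,n_s\}$. Let $s_*$ be the first index with $n_{s_*}\le\sqrt N$. Let $A^s$ be the adjacency matrix induced on $U_s$, and let $P^s$ be the maximum-entropy matrix for its degrees.

Given all edges not contained in $U_s$, the graph $A^s$ is uniform with its degrees. We may thus apply Eq. (12) to it, with $U=U_{s+1}$. The estimates hold for every $s<s_*$, except with probability at most $\sum_{s<s_*}e^{-n_s}\le2e^{-\sqrt N}$. Assume that they hold, and put

$$a_s=\|(A^s-P^s)^{\rm out}\|_\square,\qquad y_s=\|P^{s+1}-P^s_{U_{s+1}}\|_1,$$
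$$Y=\sum_{s<s_*}y_s,\qquad W=R+D+Y .$$

Each $P^s$ is within $Y$ of $P_{U_s}$ in $\ell_1$. This has three consequences:

- The variances of $P^s$, summed over $U_s\setminus U_{s+1}$, total at most $n_sv_{n_{s+1}+1}+Y$.
- We have $R(P^s)\le R+\sqrt{NY}\le2W$.
- By Eq. (10), $D_4(P^s_{U_{s+1}})\le CW$.

Equations (12) and (13), Lemma 2 and the inequality $n_s\le W$ therefore give

$$a_s+y_s\le C\Big(n_s\sqrt{1+v_{n_{s+1}+1}}+n_s^{1/4}W^{3/4}\Big).$$

The sets $U_{s+1}\setminus U_{s+2}$ are disjoint. Each has at least $n_s/6$ nodes, all with $v_i\ge v_{n_{s+1}+1}$. The first terms in parentheses thus sum to at most $6R$, and the second terms decay geometrically. Hence

$$Y+\sum_{s<s_*}a_s\le C\big(R+N^{1/4}D^{3/4}+N^{1/4}Y^{3/4}\big).$$

By Young's inequality, $CN^{1/4}Y^{3/4}\le Y/2+C'N$, so the last term can be absorbed. Finally, telescoping gives

$$\|A-P\|_\square\le\sum_{s<s_*}(a_s+y_s)+\|A^{s_*}-P^{s_*}\|_1,$$

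and the last norm is at most $n_{s_*}^2\le N$. ∎

## III. Ground state energy for each degree sequence

### A. Structural contribution

**Proposition 4.** *For every $q\ge2$,*
$$\tfrac12(D-5N)\le X_q(P)\le2D+4N .$$
*The lower bound is achieved by separating an interval in the fugacity ordering from its complement.*

*Proof of the upper bound.* Take $a,b$ attaining the minimum in Eq. (2). Given $\sigma$, let $e_1,\dots,e_q$ be the standard basis vectors and put

$$\xi_i=e_{\sigma_i}-\frac{\sum_jf_je_{\sigma_j}}{\sum_jf_j}.$$

Then $\sum_if_i\xi_i=0$ and $|\xi_i|^2\le2$. The rows of $B_P$ sum to zero, so Eqs. (8) and (9) give

$$\sum_{i,j}(B_P)_{ij}\delta(\sigma_i,\sigma_j)=\sum_{i,j}(B_P)_{ij}\,\xi_i\cdot\xi_j\le\sum_{i,j}\hat p_{ij}\,\xi_i\cdot\xi_j+4N\le2D+4N .$$

Here we discarded the nonpositive contributions of $-\mathbf k\mathbf k^T$ and $-gg^T$.

*Proof of the lower bound.* Order the nodes by increasing $\theta_i$. Let

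$$\hat k(\theta)=\sin\theta\sum_j\frac{\sin\theta_j}{\cos(\theta-\theta_j)},$$

so that the numbers $\hat k_i=\hat k(\theta_i)$ are the row sums of $\hat P$. Represent the nodes by consecutive subintervals of $[0,1]$ with lengths proportional to $\hat k_i$.

For $0\le t\le1/2$, consider the function equal to $-1$ on $[t,t+1/2]$ and $+1$ elsewhere. Let $u_i$ be its average over the subinterval of node $i$. Then $\hat{\mathbf k}\cdot u=0$. Let $a,b\in[\theta_1,\theta_N]$ be quantiles of levels $t$ and $t+1/2$ of the angles, weighted by $\hat k_i$. Then $u_i=-1$ when $a<\theta_i<b$, and $u_i=1$ when $\theta_i\notin[a,b]$. Thus

$$u_ih_i=|h_i|\quad\text{for every }i.\tag{14}$$

We can move $(t,a,b)$ continuously from $t=0$, $a=\theta_1$ to $t=1/2$, $b=\theta_N$. Whenever a quantile jumps, we hold $t$ fixed and slide that quantile across the gap. We claim that $g\cdot u$ vanishes somewhere on this path.

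At the start of the path, regard $g$ as a function of $\theta\in[\theta_1,\theta_N]$ and write $g/\hat k=F/G$, where

$$F(\theta)=\frac{\sin(\theta-(a+b)/2)}{\cos(\theta-b)},\qquad G(\theta)=\sum_j\sin\theta_j\,\frac{\cos(\theta-a)}{\cos(\theta-\theta_j)} .$$

The function $F$ is increasing and $F(b)\ge0$. The function $G$ is positive, and it is nonincreasing because $a\le\theta_j$ for all $j$. With $\lambda=F(b)/G(b)\ge0$, the function $F-\lambda G$ is increasing and vanishes at $b$. Hence $g_i-\lambda\hat k_i$ has the sign of $\theta_i-b$. So does $u_i$ whenever $\theta_i\ne b$, and therefore

$$g\cdot u=(g-\lambda\hat{\mathbf k})\cdot u\ge0 .$$

At the end of the path, interchange $a$ and $b$ in the definitions of $F$ and $G$. Now $G$ is nondecreasing and $\lambda=F(a)/G(a)\le0$, so $F-\lambda G$ is again increasing. This time $u_i$ has the sign of $a-\theta_i$, which gives $g\cdot u\le0$. The claim follows by continuity.

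At a point where $g\cdot u=0$, Eqs. (9) and (14) give

$$u^T\hat Pu\ge\sum_{i,j}\hat p_{ij}|h_ih_j|\ge D .$$

Also $|\mathbf k\cdot u|\le\min(2N,2L)$ by Eq. (8). Thus $u^TB_Pu\ge D-4N$, and Eq. (5) proves the bound. Only the nodes at the two ends of the band can have fractional $u_i$, so rounding produces an interval. ∎

### B. Fluctuation contribution

We match nodes in couples and orient each couple according to its local field. This device goes back to Alon [16] and was applied to modularity in Refs. [6,9].

**Proposition 5.** *Outside an event of probability $e^{-N}$, Eq. (11) implies*
$$X_2(A)\ge cR-C\big(N+N^{1/4}D^{3/4}\big).\tag{15}$$

*Proof.* Order the nodes by fugacity and group consecutive nodes into couples $I=(i,i')$, leaving out one node if $N$ is odd. Call $u\in[-1,1]^N$ *antisymmetric* if $u_{i'}=-u_i$ on each couple and $u$ vanishes at any node left out. Each row of $\hat P$ is monotone with values in $[0,1]$, so $|(\hat Pu)_j|\le1$ for such $u$. Therefore

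$$\|Pu\|_1\le3N,\qquad\frac{(\mathbf k\cdot u)^2}{2L}\le|\mathbf k\cdot u|\le3N.\tag{16}$$

For distinct couples $I=(i,i')$ and $J=(j,j')$, put

$$T_{IJ}=A_{ij}-A_{ij'}-A_{i'j}+A_{i'j'},$$

and let $v_{IJ}$ be the sum of the four corresponding variances. Given three of the entries, at most one value of the fourth makes $T_{IJ}$ zero. Hence $\nu(T_{IJ}\ne0)\ge v_{IJ}/4$.

Divide the couples into two families $\mathcal I$ and $\mathcal J$, and put $w_I=\sum_{J\in\mathcal J}v_{IJ}$ for $I\in\mathcal I$. Write $\bar w_I=\sum_{J\ne I}v_{IJ}$, so that $\bar w_I\ge v_i+v_{i'}-1$. For a uniformly random division, the inequality $\sqrt{w_I\bar w_I}\ge w_I$ gives $\mathbb E\sum_{I\in\mathcal I}\sqrt{w_I}\ge\frac14\sum_I\sqrt{\bar w_I}$. We can therefore fix a division with

$$\sum_{I\in\mathcal I}\sqrt{w_I}\ge R/8-CN .$$

Let $s_I$ count the couples $J\in\mathcal J$ with $T_{IJ}\ne0$. Call $I$ *deficient* if $s_I<w_I/8$, and let $V$ be the sum of $w_I$ over deficient couples. Under $\nu$, the $s_I$ are independent, and Chernoff's bound shows that $I$ is deficient with probability at most $e^{-w_I/32}$. Thus $\mathbb E_\nu e^{V/32}\le2^N$.

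By Lemma 1(a) and Eq. (7), $V\le CR$ with $\mu$-probability at least $1-e^{-N}$. On this event the deficient couples contribute at most $\sqrt{NV}\le R/16+CN$ to $\sum_I\sqrt{w_I}$. Consequently,

$$\sum_{I\in\mathcal I}\sqrt{s_I}\ge cR-CN .$$

Now fix the graph. Let $y$ be antisymmetric and supported on $\mathcal J$, with an independent fair sign $y_J$ at the first node of each couple. Let $z$ be antisymmetric and supported on $\mathcal I$, with $z_I=\operatorname{sgn}\sum_JT_{IJ}y_J$. Khintchine's inequality gives

$$\mathbb E\,z^TAy=\sum_{I\in\mathcal I}\mathbb E\Big|\sum_{J\in\mathcal J}T_{IJ}y_J\Big|\ge c\sum_{I\in\mathcal I}\sqrt{s_I}\ge cR-CN .$$

Moreover, $\mathbb E\,y^TAy\ge-N$, and Eq. (16) gives $z^TAz\ge-\|A-P\|_\square-3N$. For $0<\lambda\le1$, the vector $u=y+\lambda z$ is antisymmetric. By Eqs. (11) and (16),

$$\mathbb E\,u^TB_Au\ge2\lambda cR-\lambda^2C\big(R+N^{1/4}D^{3/4}\big)-CN .$$

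Choose $\lambda$ to be a small absolute constant and apply Eq. (5). ∎

### C. Proof of the theorem

Equations (11) and (15) hold together with probability at least $1-3e^{-\sqrt N}$. Equation (4) and Proposition 4 then give, for every $q\ge2$,

$$\tfrac12D-C\big(R+N^{1/4}D^{3/4}\big)\le X_q(A)\le2D+C\big(R+N^{1/4}D^{3/4}\big).\tag{17}$$

The lower bound holds for the fixed bipartition of Proposition 4. Dividing by $2L$ proves (iii).

The upper bound in Eq. (17) is at most $C(R+D)$. For the reverse inequality, take a convex combination of Eq. (15) and the lower bound in Eq. (17), giving the latter a small constant weight. This yields

$$X_q(A)\ge c(R+D)-C\big(N+N^{1/4}D^{3/4}\big)\ge\tfrac c2(R+D)-C'N,$$

by Young's inequality. Since $X_q(A)\ge0$, we obtain $X_q(A)+N\asymp R+D$, which is (i).

For (ii), take independent fair signs $\epsilon_i$ and put

$$u_i=\frac12\Big(\epsilon_i+\frac1{k_i}\sum_jA_{ij}\epsilon_j\Big)\in[-1,1].$$

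Adjacent nodes satisfy $\mathbb E\,u_iu_j\ge(1/k_i+1/k_j)/4$, so $\mathbb E\,u^TAu\ge N/2$. Also $\mathbf k\cdot u=\sum_ik_i\epsilon_i$, so $\mathbb E(\mathbf k\cdot u)^2/(2L)=\kappa$. By Eq. (5), every graph with these degrees has $X_2(A)\ge N/4-\kappa\ge N/20$. The term $N$ in $X_q(A)+N\asymp R+D$ can therefore be dropped. ∎

## IV. Explicit forms of the reference value

Since $v_i\le k_i$, we have $\Phi\le\sqrt{1+\langle k\rangle}/\langle k\rangle$. The theorem thus characterizes the sequences whose reference modularity vanishes at large mean degree: if $\langle k\rangle\to\infty$, then $Q_q\to0$ in probability if and only if $\Delta\to0$.

If the degrees take at most two values, the fugacities can be chosen to take at most two values. Taking $a$ and $b$ to be the corresponding angles gives $\Delta=0$, at any density.

Below the structural cutoff $k_{\max}\sim\sqrt L$, the fugacities can be eliminated whatever the shape of the degree distribution.

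**Corollary.** *Suppose that $\mathbf k$ is graphical, no degree is zero, and $k_{\max}^2\le L/50$. With probability at least $1-3e^{-\sqrt N}$, for all $q\ge2$,*

$$Q_q\asymp\frac{\langle\sqrt k\rangle}{\langle k\rangle}+\frac{\min_{s,t\in\mathbb R}\big\langle k\,|k-s|\,|k-t|\big\rangle^2}{N^2\langle k\rangle^4}.\tag{18}$$

*Proof.* The hypothesis implies $k_{\max}\le N/100$, so part (ii) of the theorem applies. We have $|\hat k_i-k_i|\le2$ and $3k_i/4\le\hat k_i\le3k_i$. In particular, $\sum_i\hat k_i\ge8\hat k_{\max}^2$.

Let $J=\{j:x_{\max}x_j>1\}$. The largest row sum of $\hat P$ shows that $|J|\le2\hat k_{\max}$ and $x_{\max}\sum_{j\notin J}x_j\le2\hat k_{\max}$. Hence

$$\sum_i\hat k_i\le2|J|\hat k_{\max}+\Big(\sum_{j\notin J}x_j\Big)^2\le4\hat k_{\max}^2\big(1+x_{\max}^{-2}\big),$$

which forces $x_{\max}\le1$. It follows that $v_i\asymp k_i$, $\hat p_{ij}\asymp x_ix_j$ and $\sum_jx_j\asymp\sqrt L$. The first of these identifies the order of $\Phi$.

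The function $x\mapsto\sum_jxx_j/(1+xx_j)$ has derivative of order $\sqrt L$ on $[0,1]$. In particular, $x_i\asymp k_i/\sqrt L$. In Eq. (2) we may restrict $a$ and $b$ to the interval spanned by the $\theta_i$, since moving them into it does not increase any $|h_i|$. Therefore

$$\sqrt D\asymp L^{-3/2}\min_{0\le s,t\le3k_{\max}}\sum_ik_i|\hat k_i-s|\,|\hat k_i-t| .$$

Replacing $\hat k_i$ by $k_i$ changes the right side by $O(k_{\max}/\sqrt L)=O(1)$, which is absorbed by $R$. After this replacement, the restriction on $s,t$ does not affect the minimum. ∎

The first term in Eq. (18) is at least $k_{\max}^{-1/2}$, and the second is at most $k_{\max}^4/(2L)^2$. So if also $k_{\max}\le L^{4/9}$, the prediction of Refs. [3,4] has the correct order, uniformly over all degree distributions and all $q$.

This order can be far below $\langle k\rangle^{-1/2}$. Fix $3/2<\gamma<2$, and let the degrees lie in $[1,k_c)$, where $k_c$ is a large power of two. Suppose that the fraction of degrees in each interval $[2^j,2^{j+1})$ is of order $2^{j(1-\gamma)}$. Then $\langle\sqrt k\rangle$ is bounded, $\langle k\rangle$ is of order $k_c^{2-\gamma}$, and $\min_{s,t}\langle k|k-s||k-t|\rangle$ is of order $k_c^{4-\gamma}$. If $k_c^\gamma/N$ is sufficiently small, Eq. (18) shows that $Q_q$ is of order

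$$\frac1{\langle k\rangle}+\frac{k_c^{2\gamma}}{N^2},$$

with constants depending on the parameters of the power law.

## V. Conclusion

We have determined the modularity of a uniformly random simple graph with any prescribed degrees, up to absolute constant factors and an additive term of order $1/\langle k\rangle$. The additive term is unnecessary when there are no isolated nodes and $\langle k^2\rangle/\langle k\rangle\le N/5$. Quenched disorder contributes a sum of square roots, as the replica method predicts, with variances in place of degrees. The exclusion of multiple edges contributes the error of a rank-two approximation to the connection probabilities. Our argument does not identify the sharp coefficient of the fluctuation term or its dependence on $q$.

## Appendix A: A midpoint inequality for graph counts

Give each pair of $n$ nodes $M$ distinguishable parallel *slots*. Let $\mathcal N_M(\mathbf a)$ count the sets of slots with degree vector $\mathbf a$. We prove that, for integer vectors $\mathbf a$ and $\mathbf b$ with $\sum_ia_i$ even,

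$$\mathcal N_M(\mathbf a+\mathbf b)\,\mathcal N_M(\mathbf a-\mathbf b)\le(CM)^n\,\mathcal N_M(\mathbf a)^2.\tag{A1}$$

Step 1 adapts an argument of Csikvári and Imolay [17] for orientations. Components with an odd number of edges, treated in Step 3, are also repaired in pairs in Ref. [18].

Call a loopless multigraph $F$ on the $n$ nodes *Eulerian* if all its degrees are even. Let $Z_F(\mathbf b)$ count the assignments of signs to its edges for which the signs at each node $i$ sum to $2b_i$.

**Step 1.** For Eulerian $F$,

$$Z_F(\mathbf b)\le Z_F^+:=\sum_{\mathbf e\in\{0,\pm1\}^n}Z_F(\mathbf e).\tag{A2}$$

Alternating signs along an Euler tour of each component shows that $Z_F^+>0$. Consider two signings with sums $2\mathbf b$ and $-2\mathbf b$, and classify them by the set $F'$ on which they disagree. This gives

$$Z_F(\mathbf b)^2=Z_F(\mathbf b)Z_F(-\mathbf b)=\sum_{F'\subseteq F}Z_{F\setminus F'}(\mathbf 0)\,Z_{F'}(\mathbf b),$$

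where only Eulerian $F'$ contribute.

Let $r$ be the maximum of $Z_{F'}(\mathbf b)/Z_{F'}^+$ over Eulerian $F'\subseteq F$, attained at $F_*$. Apply the identity to $F_*$, first for $\mathbf b$ and then for each $\mathbf e$. We obtain

$$r^2(Z_{F_*}^+)^2\le r\sum_{\mathbf e}Z_{F_*}(\mathbf e)^2\le r\,(Z_{F_*}^+)^2 .$$

Thus $r\le1$, which proves Eq. (A2).

**Step 2.** If $F$ is Eulerian and each component has an even number of edges, then

$$Z_F(\mathbf b)\le C^nZ_F(\mathbf 0).\tag{A3}$$

By Step 1, it suffices to treat $\mathbf b=\mathbf e\in\{0,\pm1\}^n$. Let $2r_i$ be the degree of node $i$. A pairing of the half-edges at every node decomposes $F$ into closed trails.

Let $\Omega_{\mathbf e}$ consist of the signings counted by $Z_F(\mathbf e)$, each equipped with such a pairing. We require paired half-edges to have opposite signs, except for exactly one *defective* pair at each node with $e_i\ne0$. Then

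$$|\Omega_{\mathbf e}|=Z_F(\mathbf e)\prod_ir_i!\prod_{i:e_i\ne0}\frac{r_i+1}2 .$$

We map $\Omega_{\mathbf e}$ into $\Omega_{\mathbf 0}$. Fix a spanning tree of each component, and fix one tree half-edge $\eta_i$ at every nonisolated node. Mark all tree half-edges and one half-edge of each defective pair. There are at most $3n$ marks.

Process the marked half-edges in a fixed order. If a marked half-edge at $i$ lies on a different trail from $\eta_i$, exchange its partner with the partner of $\eta_i$. This merges the two trails. At the end, all marks in a component lie on one trail. Every other trail is unchanged and alternating, and so has even length. The marked trail therefore has even length as well. Give it alternating signs by a fixed rule, which produces an element of $\Omega_{\mathbf 0}$.

To invert the map, it suffices to know:

- the marked defective half-edges, for which there are at most $\prod_{i:e_i\ne0}2r_i$ choices;
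- which exchanges were made, for which there are at most $2^{3n}$ choices;
- the original signs of the marked half-edges, for which there are at most $2^{3n}$ choices.

Indeed, undoing the exchanges recovers the pairing and its defective pairs. One sign then determines all signs on each original marked trail. Comparing cardinalities gives $Z_F(\mathbf e)\le2^{8n}Z_F(\mathbf 0)$.

**Step 3.** Given two sets of slots, let $H$ be the sum of their indicator functions, and let $F(H)$ consist of the slots with $H=1$. Then

$$\mathcal N_M(\mathbf a+\mathbf b)\,\mathcal N_M(\mathbf a-\mathbf b)=\sum_HZ_{F(H)}(\mathbf b),\tag{A4}$$

where $H$ ranges over the $\{0,1,2\}$-valued functions with degree vector $2\mathbf a$. Each $F(H)$ is Eulerian. Its number of edges has the parity of $\sum_ia_i$, so its components with an odd number of edges can be grouped in pairs.

Consider one such pair $F_1,F_2$. Each decomposes into cycles and hence contains an odd cycle. For $i\in F_1$ and $j\in F_2$, let $H(ij)\in\{0,2\}$ be the value on the first slot between them. There are edges $ii'\in F_1$ and $jj'\in F_2$ with $H(ij)=H(i'j')$. Otherwise, walk simultaneously around odd cycles of lengths $\ell_1$ and $\ell_2$. After $\ell_1\ell_2$ steps we would return to the start, having changed the value an odd number of times.

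Put this common value on the slots of $ii'$ and $jj'$, and put the value $1$ on the first slots of $ij$ and $i'j'$. Degrees are preserved. Eulerian graphs have no bridges, so $F_1$ and $F_2$ become one component with an even number of edges. Let $H'$ be the result of doing this for every pair.

At most $n$ edges have been replaced. Fixing their signs and applying Eq. (A3) gives

$$Z_{F(H)}(\mathbf b)\le2^n\max_{\mathbf b'}Z_{F(H')}(\mathbf b')\le C^nZ_{F(H')}(\mathbf 0).$$

The map $H\mapsto H'$ is at most $(5M)^n$-to-one. To invert it, record which nodes played the roles $i,i',j,j'$, and the slots of the removed edges. The quadruples can be told apart because they lie in different components of $F(H')$. Summing over $H$ and using Eq. (A4) with $\mathbf b=\mathbf 0$ proves Eq. (A1).

## Appendix B: Proof of Lemma 1

**Part (c).** More generally, consider any loopless multigraph with independent edges. Suppose that its degree vector has law $\rho$, means $\bar a_i$ and variances at most $w_i$. We show that

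$$\sum_{\mathbf a}\rho(\mathbf a)^{1/2}\le C^n\prod_i(1+w_i)^{1/4}.\tag{B1}$$

Put $T(\mathbf a)=\sum_i|a_i-\bar a_i|/\sqrt{1+w_i}$. A centered Bernoulli variable has log moment generating function at most $C\lambda^2p(1-p)$ for $|\lambda|\le2$. For $\lambda_i=\pm(1+w_i)^{-1/2}$, it follows that

$$\ln\mathbb E\,e^{\sum_i\lambda_i(a_i-\bar a_i)}\le C\sum_i\lambda_i^2w_i\le Cn .$$

Summing over the choices of signs gives $\mathbb E\,e^T\le C^n$. Also $\sum_{\mathbf a}e^{-T(\mathbf a)}\le C^n\prod_i\sqrt{1+w_i}$. The Cauchy–Schwarz inequality gives Eq. (B1), and hence (c).

**Part (a).** Occupy each of the $M$ slots between $i$ and $j$ independently with probability $p_{ij}$. Let $\rho_M$ be the law of the degree vector, and put $z_M=\rho_M(M\mathbf k)>0$. For a logistic matrix, $\rho_M(\mathbf a)$ is proportional to $\mathcal N_M(\mathbf a)\prod_ix_i^{a_i}$. Equation (A1) therefore gives

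$$\rho_M(M\mathbf k+\mathbf b)\,\rho_M(M\mathbf k-\mathbf b)\le(CM)^nz_M^2 .$$

This extends to limits of logistic matrices by continuity. Apply it to the power $3/4$ of each summand below, and apply the Cauchy–Schwarz inequality to the remaining power $1/4$:

$$z_{2M}=\sum_{\mathbf b}\rho_M(M\mathbf k+\mathbf b)\,\rho_M(M\mathbf k-\mathbf b)\le(CM)^nz_M^{3/2}\sum_{\mathbf a}\rho_M(\mathbf a)^{1/2}.$$

By Eq. (B1) with $w_i=Mv_i$, we obtain $\Gamma z_{2M}\le(CM)^{2n}(\Gamma z_M)^{3/2}$. Iterating,

$$\ln(\Gamma z_1)\ge(2/3)^j\ln(\Gamma z_{2^j})-\tfrac43\,n\sum_{l<j}(2/3)^l\ln(C2^l).\tag{B2}$$

The last sum is bounded by an absolute constant.

Now fix $\mathbf k$ and let $M\to\infty$. The polytope $\mathcal P(\mathbf k)$ is rational and contains an integer point. The integer points in the affine hull of $M\mathcal P(\mathbf k)$ thus form a translate of a fixed lattice of full dimension in that hull. One of them lies within a bounded distance of $MP$, and it agrees with $MP$ wherever $p_{ij}\in\{0,1\}$. Stirling's formula for the binomial probabilities of its entries gives $z_M\ge c(\mathbf k)M^{-n^2}$ for large $M$.

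The first term on the right of Eq. (B2) therefore tends to zero as $j\to\infty$. Hence $\Gamma z_1\ge C^{-n}$, which is (a).

**Part (b).** Assign each pair independently and uniformly to a class $E_1$ or $E_2$. Give the nodes independent uniform labels $t_i\in[0,1]$. For $r=1,2$, put

$$w_i^{(r)}=\sum_{j:\ t_j<t_i,\ ij\in E_r}v_{ij}.$$

Given $t_i=t$, this is a sum of independent terms, with mean $tv_i/2$ and variance at most its mean. Chebyshev's inequality gives

$$\mathbb E\Big[\frac1{1+w_i^{(r)}}\,\Big|\,t_i=t\Big]\le\frac C{1+tv_i}\le\frac C{t(1+v_i)} .$$

By Jensen's inequality,

$$\mathbb E\ln\frac{1+v_i}{1+w_i^{(r)}}\le\int_0^1\ln(C/t)\,dt\le C .$$

These logarithms are nonnegative. We can therefore fix the classes and distinct labels so that $\prod_i(1+w_i^{(r)})^{1/2}\ge C^{-n}\Gamma$ for both values of $r$.

A sum of independent Bernoulli variables with variance $w$ takes any given value with probability at most $C/\sqrt{1+w}$. This follows by Fourier inversion, since its characteristic function has modulus at most $\exp[-2w\sin^2(s/2)]$.

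Expose the pairs in $E_r$ node by node, in decreasing order of label. To reach a prescribed degree vector, the new pairs at node $i$ must contain a prescribed number of edges. Under $\nu$, every degree vector of the edges in $E_r$ thus has probability at most $C^n/\Gamma$. If $\mathcal A$ depends only on the other class, then

$$\nu(\mathcal A,\ \deg=\mathbf k)\le C^n\,\nu(\mathcal A)/\Gamma .$$

Dividing by the bound in (a) proves (b). ∎

## Appendix C: Proof of Lemma 2

All quantities in the lemma are continuous, so we may assume that both matrices are logistic. Let their fugacities be $x_i$ and $x_ie^{\phi_i}$. For $i\ne j$, the entry $d_{ij}$ has the sign of $\phi_i+\phi_j$. Put

$$m_{ij}=\omega(p_{ij}),\qquad\psi_{ij}=\min(1,|\phi_i+\phi_j|),\qquad\beta=\|d\,\mathbf 1\|_1 ,$$

and let $K_{ij}$ be the summands of $K$. Note that $v_{ij}/2\le m_{ij}\le v_{ij}$.

The derivative of the logistic function changes by a factor of at most $e$ over an interval of length one. Hence $|d_{ij}|\ge v_{ij}\psi_{ij}/e$, and $|d_{ij}|\le e\,v_{ij}\psi_{ij}$ when $|\phi_i+\phi_j|\le1$. In all cases, either $|d_{ij}|\le v_{ij}$ or $|d_{ij}|\le2K_{ij}$. It follows that

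$$m_{ij}\psi_{ij}\le e|d_{ij}|,\qquad m_{ij}\psi_{ij}^2\le CK_{ij},\qquad|d_{ij}|\le C(m_{ij}\psi_{ij}+K_{ij}).\tag{C1}$$

By the last inequality, it suffices to prove

$$\sum_{i,j}m_{ij}\psi_{ij}\le C\big(\beta+\sqrt{KD_4(P)}\big).\tag{C2}$$

*Pairs crossing a threshold.* Say that $(i,j)$ *crosses* $t$ if $t$ lies in the closed interval with endpoints $\phi_i$ and $-\phi_j$. The function $\chi(y)=\operatorname{sgn}(y-t)+\operatorname{sgn}(y+t)$ is odd and nondecreasing. Thus every term on the left of

$$\sum_{i,j}d_{ij}\big[\chi(\phi_i)+\chi(\phi_j)\big]=2\sum_i\chi(\phi_i)(d\,\mathbf 1)_i\le4\beta$$

is nonnegative, and a crossing pair contributes at least $|d_{ij}|$. By Eq. (C1), for every $t$,

$$\sum_{(i,j)\text{ crossing }t}m_{ij}\psi_{ij}\le4e\beta.\tag{C3}$$

*Choice of thresholds.* Let $Z$ have rank at most four and satisfy $\|m-Z\|_1=D_4(P)$. Write $m_i$ and $Z_i$ for rows, and $|m_i|$ for the sum of the row $m_i$. Call $i$ *good* if $|m_i|>0$ and $\|m_i-Z_i\|_1\le|m_i|/20$. The other rows have total mass at most $20D_4(P)$.

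For good $i$, the vectors $Z_i/|m_i|$ lie in an $\ell_1$ ball of radius two in a space of dimension at most four. This ball is covered by at most $C$ sets of diameter $1/10$. The good nodes therefore fall into at most $C$ clusters, within each of which the probability vectors $m_i/|m_i|$ differ by at most $1/5$ in $\ell_1$.

Choose one row from each cluster, and let $t$ be a median of $-\phi_j$ under its probability vector. Every row $i$ of the cluster puts at least $2/5$ of its mass on each of the sets $\{j:-\phi_j\le t\}$ and $\{j:-\phi_j\ge t\}$. On one of these sets, $(i,j)$ crosses $t$ and $\psi_{ij}\ge\min(1,|\phi_i-t|)$.

Let $\mathcal T$ consist of the chosen medians and their negatives, and put $\tau_i=\min(1,\operatorname{dist}(\phi_i,\mathcal T))$. Applying Eq. (C3) to each cluster gives

$$\sum_{i\text{ good}}|m_i|\,\tau_i\le C\beta.\tag{C4}$$

*Summation.* Every pair is of at least one of the following three kinds.

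1. Pairs that cross a midpoint of two consecutive points of $\mathcal T$. By Eq. (C3), they contribute at most $C\beta$ to the left side of Eq. (C2).
2. Pairs of good nodes that cross no such midpoint. Here $\phi_i$ and $-\phi_j$ have a common nearest point in $\mathcal T$. Since $\mathcal T=-\mathcal T$, we have $\psi_{ij}\le\tau_i+\tau_j$. By Eq. (C4) and the symmetry of $m$, these pairs contribute at most $C\beta$.
3. Pairs with a node that is not good. Their total mass is at most $40D_4(P)$. By the Cauchy–Schwarz inequality and Eq. (C1), they contribute at most $C\sqrt{KD_4(P)}$.

This proves Eq. (C2) and the lemma. ∎
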